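# THE SHARP COST OF IMITATING THE IDEAL FILTER FROM REPEATED DATA WITH FINITE-VARIANCE ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Brien and Holt derived the ideal multi-parameter filter for an ill-conditioned linear system from the mean and covariance of the errors alone, and advised that repeated data sets be inverted before they are averaged. We ask how closely any estimator can imitate this filter, given $N$ independent data sets whose errors have a common unknown law with mean zero and covariance $\sigma^2I$. We find the least worst-case oracle factor asymptotically, with its constant, uniformly in $N$. For the predictive error in $n$ unknowns, as $n\to\infty$, it is an explicit multiple of $n^{1/N}$ for fixed $N$, and it equals the Gaussian value $2\log n$ asymptotically if and only if $N/\log n\to\infty$. This holds whether or not $\sigma$ is known. Averaging separate inversions never gives a factor below $n$. The sample mean and covariance suffice when $\sigma$ is known. When $\sigma$ is unknown and $N$ is sufficiently large, they force a factor of order at least $n^{1/6}$.

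## 1. Introduction

This note concerns the recovery of $x$ from repeated measurements

$$z_j=Ax+u_j,\qquad j=1,\ldots,N,\tag{1}$$

where (i) $A$ is a real $m\times n$ matrix of rank $n$, however badly conditioned, (ii) the real errors $u_j$ are independent and identically distributed, and (iii) nothing is assumed about their law except that

$$Eu_j=0,\qquad Eu_ju_j^*=\sigma^2I.\tag{2}$$

The components of one error need not be independent. An estimate $\hat x$ is judged by $X=\|\hat x-x\|^2$ or by $Y=\|A\hat x-Ax\|^2$.

O'Brien and Holt [14] extended generalized cross-validation to estimators which attach a separate filter factor to each singular value of $A$. Using only two moments of the errors, they showed that one *ideal filter* minimizes both $EX$ and $EY$. It depends on $x$, so they proposed a computable substitute, which does not require $\sigma$. They ended by urging the reader to invert each raw data set separately and then average, and to refuse data which have been reduced to a mean and an estimated covariance.

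How well can any substitute do? Let $R^\square$ be the risk of the ideal filter for the mean $\bar z$, and let $R^+$ be the risk of the Gauss–Markov estimate $A^+\bar z$. Given $0<\epsilon<1$, we say that an estimator has *factor* $C$ if

$$\text{risk}\leqslant C\,(R^\square+\epsilon R^+)\tag{3}$$

for every $x$ and every law satisfying (2). If $\sigma$ is unknown, (3) must also hold for every $\sigma>0$. The allowance $\epsilon R^+$ is needed because $R^\square$ vanishes at $x=0$. The customary choice for $Y$ is $\epsilon=1/n$. The Gauss–Markov estimate has factor $1/\epsilon$.

For Gaussian errors of known variance, with loss $Y$ and $\epsilon=1/n$, the least factor is asymptotic to $2\log n$ (Donoho and Johnstone [7]; see also Foster and George [8]). Averkamp and Houdré [1] studied thresholding for other error laws. For one data set and an unknown law, Comminges, Collier, Ndaoud and Tsybakov [3] found the minimax rates for sparse vectors, and their lower bound shows that two moments allow no gain in rate from sparsity. Peng, Prasadan and Neykov [15] recover the Gaussian rate, up to constants, when there are sufficiently many data sets. The need for about $\log n$ of them is suggested by the scalar results of Catoni [2] and of Devroye, Lerasle, Lugosi and Oliveira [6].

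Repeated data with an unknown error law also appear in two related settings. Harrach, Jahn and Potthast [9] prove convergence of regularization as $N\to\infty$. Ignatiadis, Saha, Sun and Muralidharan [10] hold out one data set in order to approach a Bayes rule. We know of no earlier determination of the least factor in (3) as a function of $N$.

In this note we determine it asymptotically. Put $L=\log(1/\epsilon)$, let $t>0$ solve $2Nt\tanh t=L$, and set

$$\Lambda=\gamma_N\,L\,\frac{\sinh 2t}{t},\qquad \gamma_N=\frac{(N-1)^{2-2/N}}{N^2},\quad\gamma_1=1.\tag{4}$$

Our results are as follows. In the first three, $\epsilon\to0$ and the estimates are uniform in $N$ and $A$.

(a) No estimator has a factor below $(1-o(1))\Lambda$, for $X$ or for $Y$.

(b) If $\sigma$ is known, one filter, computed from the sample mean and covariance, has factor $(1+o(1))\Lambda$ for both losses.

(c) If $\sigma$ is unknown, the same factor can be obtained from the raw data, provided $\epsilon R^+$ is at least the Gauss–Markov risk of each single singular component. For $Y$ this means $\epsilon\geqslant1/n$.

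(d) A function of $\bar z$ alone, or an average of separate inversions made by a common rule, has factor at least $1/\epsilon$.

(e) For $Y$, with $\epsilon=1/n$, $\sigma$ unknown, $n$ large and $N$ sufficiently large in terms of $n$, a function of the sample mean and covariance has factor at least a constant times $n^{1/6}$.

For fixed $N$ we have $\Lambda\sim N\gamma_N\epsilon^{-1/N}$. Thus, for $Y$, a second data set lowers the least factor from $n$ to about $\frac12\sqrt n$. At the other extreme, $\Lambda\sim2L$ if and only if $N/L\to\infty$.

## 2. Class of errors

Let $A=USV^*$, with singular values $s_1,\ldots,s_n$. We write $z_{ji}$, $u_{ji}$ and $\theta_i$ for the components of $U^*z_j$, $U^*u_j$ and $U^*Ax$. Both losses have the form

$$\|\hat\theta-\theta\|_w^2=\sum_{i=1}^n w_i(\hat\theta_i-\theta_i)^2,$$

with $w_i=s_i^{-2}$ for $X$ and $w_i=1$ for $Y$. We allow any positive weights. The ideal filter multiplies $\bar z_i$ by $N\theta_i^2/(\sigma^2+N\theta_i^2)$, so

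$$R^\square=\sum_i w_i\frac{\sigma^2\theta_i^2}{\sigma^2+N\theta_i^2},\qquad R^+=\frac{\sigma^2}{N}\sum_iw_i .$$

**LEMMA 1.** *If (3) holds for all laws satisfying (2), then it holds, with the same right side, for all laws with mean zero and covariance $\Sigma\leqslant\sigma^2I$.*

**PROOF.** Mix the given law, with weight $1-\delta$, and the centred Gaussian law of covariance $[\sigma^2I-(1-\delta)\Sigma]/\delta$, with weight $\delta$. The mixture satisfies (2), and its risk is at least $(1-\delta)^N$ times the given risk. Let $\delta\to0$. ∎

In all lower bounds we may therefore set the last $m-n$ components of the data equal to zero.

Define $\beta(\ell)=2\sinh t$, where $2t\tanh t=\ell$. Then $\Lambda=N\gamma_N\beta(L/N)^2$. We have $\beta(\ell)^2\geqslant2\ell$ for all $\ell$, and $\beta(\ell)^2\sim e^\ell$ as $\ell\to\infty$. Moreover,

$$0<\frac{d}{d\ell}\log\beta(\ell)^2\leqslant\coth^2t\leqslant1+\frac2\ell.\tag{5}$$

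Hence a change of $o(\min(1,\ell))$ in $\ell$ multiplies $\beta$ by $1+o(1)$.

In Sections 3 to 5, asymptotic notation refers to $\epsilon\to0$ and is uniform in all other quantities. When $N=1$, Theorem 4 will show that the least factor is exactly $1/\epsilon\sim\Lambda$. The proofs in those sections therefore treat only two cases.

*Few data sets:* $2\leqslant N\leqslant L^{3/4}$. Here

$$\Lambda\sim Nb^2,\qquad b^2=\gamma_N\epsilon^{-1/N}\geqslant\tfrac14\exp(L^{1/4}),\tag{6}$$

so $b$ eventually exceeds every power of $L$. Maximizing $(y-\lambda)/y^N$ over $y$ gives

$$(y-\lambda)_+^2\leqslant\epsilon\, b^{2N}\lambda^{2-2N}y^{2N},\qquad y\geqslant0,\ \lambda>0.\tag{7}$$

*Many data sets:* $N>L^{3/4}$. Here $\gamma_N\to1$, and $\Lambda\sim N\beta(L/N)^2\geqslant2L$.

## 3. Lower bound for computable estimators

The bound comes from two laws on the same two points. Such pairs minimize relative entropy for given means and variances [13].

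**THEOREM 1.** *Even if $\sigma$ is known, any factor in (3) satisfies $C\geqslant(1-o(1))\Lambda$ as $\epsilon\to0$.*

**PROOF.** Take $\sigma=1$ and $s>0$. Let $P$ give the points $e^s$ and $-e^{-s}$ probabilities proportional to $e^{-s}$ and $e^s$, and let $Q$ exchange these probabilities. Both laws have variance one, and their means are $0$ and $\mu=2\sinh s$.

Independently for each $i$, draw the sample $z_{1i},\ldots,z_{Ni}$ from $Q^N$ with probability $\pi=K\epsilon$, and from $P^N$ otherwise. With $D=dQ^N/dP^N$, the Bayes risk for each $\theta_i$ is

$$\mu^2\,E_Q\frac{\pi(1-\pi)}{1-\pi+\pi D}.$$

The right side of (3) has average at most $C(\pi+\epsilon)\sum w_i/N$. Therefore

$$C\geqslant N\mu^2\,\frac K{K+1}\,E_Q\frac{1-K\epsilon}{1+K\epsilon D}.\tag{8}$$

For few data sets, choose $K=N-1$ and $\epsilon e^{2Ns}=(N-1)^{-2}$. Then $D\leqslant e^{2Ns}$ and $\mu^2\sim e^{2s}$, so

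$$C\geqslant(1-o(1))\,N\epsilon^{-1/N}(N-1)^{-2/N}\left(\frac{N-1}N\right)^2=(1-o(1))Nb^2.$$

For many data sets, choose $K=L$ and $2Ns\tanh s=L-L^{2/3}$. Under $Q^N$, the variable $\log D$ has mean $L-L^{2/3}$ and variance $4Ns^2/\cosh^2s\leqslant2L$. By Chebyshev's inequality, $K\epsilon D\to0$ in probability. Thus (8) gives $C\geqslant(1-o(1))N\mu^2$, and $N\mu^2\sim\Lambda$ by (5). ∎

## 4. Best computable filter for known variance

Write $\eta_\tau(y)=\operatorname{sgn}(y)(|y|-\tau)_+$ and $v_i=N^{-1}\sum_j(z_{ji}-\bar z_i)^2$. We use

$$\hat\theta_i=\eta_{\tau_i}(\bar z_i),\tag{9}$$

where $\tau_i$ depends on $v_i$. This is a filtered estimate in the sense of [14], with filter factors $(1-\tau_i/|\bar z_i|)_+$. In the next two lemmas we consider one component, drop the index $i$, and take $\sigma=1$. Note that $v$ does not depend on $\theta$, and that $Ev\leqslant1$.

**LEMMA 2.** *If $NE\tau^2\leqslant K$ and $NE\eta_\tau(\bar u)^2\leqslant\epsilon K$ for every error law, then (9) has factor $(2+\sqrt K)^2$.*

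**PROOF.** The error $|\hat\theta-\theta|$ is bounded both by $|\eta_\tau(\bar u)|+|\theta|$ and by $|\bar u|+\tau$. With $h=N\theta^2$ and $H=1+\sqrt K$, it follows that

$$NE(\hat\theta-\theta)^2\leqslant\min\{(\sqrt{\epsilon K}+\sqrt h)^2,\ H^2\}.$$

If $h\leqslant H$, the Cauchy–Schwarz inequality bounds the first term by $(K+1+H)[\epsilon+h/(1+h)]$. If $h>H$, the second is at most $H(H+1)h/(1+h)$. Now sum over the components with weights $w_i$. ∎

For many data sets, the threshold mixes the true and sample variances in a particular proportion. Put

$$\ell=\frac{L+L^{2/3}}N,\qquad a=\beta(\ell),\qquad\phi(s)=a^{-2}+s(1-s),$$

$$D=\int_0^1\frac{s\,ds}{\phi^2},\qquad\alpha=\frac1D\int_0^1\frac{s(1-s)\,ds}{\phi^2}.$$

As $a\to0$ we have $\alpha\to\frac13$, the proportion in Delyon's self-normalized inequality [5].

**LEMMA 3.** *Let $N\geqslant\frac12L^{3/4}$ and $\tau^2=a^2(1-\alpha+\alpha v)$. Then $E\eta_\tau(\bar u)^2=o(\epsilon a^2)$, uniformly over laws $P$ of mean zero and variance one.*

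**PROOF.** Integration, and the symmetry $s\leftrightarrow1-s$, give

$$\int_0^1\frac{s\,ds}\phi=\ell,\qquad D(2a^{-2}+\alpha)=2\ell .$$

We also have

$$\tfrac1{13}\min(1,a^{-2})\leqslant\alpha\leqslant\tfrac12.\tag{10}$$

Indeed, $\alpha$ is the mean of $2s(1-s)$ under the density proportional to $\phi^{-2}$ on $[0,\frac12]$. With $\kappa=\frac14\min(1,a^{-2})$, this density varies by a factor at most $9/4$ on $[0,2\kappa]$. Hence $[\kappa,\frac12]$ has mass at least $4/13$, and (10) follows.

Let $Q$ have mean $\mu\neq0$ and variance $v_Q$, and put $p=1/\mu^2$, $q=v_Q/\mu^2$. We use the identity of Nishiyama and Sason [13, Corollary 1],

$$\mathrm{KL}(Q\|P)=\int_0^1\chi^2\big(Q\,\|\,(1-s)Q+sP\big)\frac{ds}s .$$

As in their paper, bound $\chi^2$ below by the squared difference of the means divided by the variance of the mixture. This gives

$$\mathrm{KL}(Q\|P)\geqslant J=\int_0^1\frac{s\,ds}{sp+(1-s)q+s(1-s)}.$$

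The inequality $1/y\geqslant1/\phi-(y-\phi)/\phi^2$ shows that

$$J\geqslant\ell-D\left[(1-\alpha)p+\alpha q-a^{-2}\right].\tag{11}$$

Also, for any $K\geqslant1+q$,

$$J\geqslant\int_0^1\frac{s\,ds}{p+K(1-s)}\geqslant\frac{\log(K/p)-1}K.\tag{12}$$

Now put $\delta=L^{-1/2}$, $x_k=(1+\delta)^{2k}$ and $\mu_k=\frac12a\sqrt{x_k}$. Since $\tau>a/2$, the event $\bar u>\tau$ is the union of

$$\mathcal E_k=\{\bar u>\tau,\ \mu_k\leqslant\bar u<\mu_{k+1}\},\qquad k\geqslant0.$$

If $\Pr(\mathcal E_k)>0$, let $Q$ be the law of $u_1$ given $\mathcal E_k$. The event is symmetric in the $u_j$, and relative entropy with respect to a product law is superadditive. Hence, as in Csiszár [4],

$$-\log\Pr(\mathcal E_k)\geqslant N\,\mathrm{KL}(Q\|P)\geqslant NJ.$$

Here $\mu=E(\bar u\mid\mathcal E_k)\geqslant\mu_k$ and $v_Q=E(v\mid\mathcal E_k)+\operatorname{Var}(\bar u\mid\mathcal E_k)$, the last variance being at most $\delta^2\mu^2$. Averaging $\tau^2<\bar u^2$ over $\mathcal E_k$, we obtain

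$$(1-\alpha)p+\alpha q\leqslant a^{-2}+\delta^2(a^{-2}+\alpha).\tag{13}$$

By (11) and (13), $J\geqslant\ell(1-2\delta^2)$, so

$$\Pr(\mathcal E_k)\leqslant\exp(4-L-L^{2/3}).$$

By (10) and (13), we may take $K=28\max(1,a^{-2})$ in (12). Then $K/p\geqslant7x_k$, and $N/K\geqslant L^{3/4}/56$ because $Na^2\geqslant2L$. Thus also

$$\Pr(\mathcal E_k)\leqslant x_k^{-L^{3/4}/56}.$$

The geometric mean of these two bounds, with weight $112L^{-3/4}$ on the second, gives

$$\Pr(\mathcal E_k)\leqslant\epsilon\,x_k^{-2}\exp\big(-L^{2/3}+O(L^{1/4})\big).$$

On $\mathcal E_k$ we have $\bar u^2\leqslant a^2x_k$, and $\sum x_k^{-1}=O(L^{1/2})$. Summation gives $E(\bar u^2;\bar u>\tau)=o(\epsilon a^2)$. The same argument applies to $-u$. ∎

**THEOREM 2.** *Suppose $\sigma$ is known. Take $\tau_i=0$ if $N=1$, and otherwise*

$$\tau_i=\begin{cases}\sigma b+\sqrt{Nv_i},&2\leqslant N\leqslant L^{3/4},\\[2pt] a\sqrt{(1-\alpha)\sigma^2+\alpha v_i},&N>L^{3/4}.\end{cases}\tag{14}$$

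*Then (9) has factor $(1+o(1))\Lambda$ as $\epsilon\to0$, for all weights simultaneously.*

**PROOF.** Take $\sigma=1$. In the first case, $|u_j-\bar u|\leqslant\sqrt{Nv}$ for every $j$, so (7) gives

$$\eta_\tau(\bar u)^2\leqslant\big(\min_j|u_j|-b\big)_+^2\leqslant\epsilon b^2\prod_ju_j^2 .$$

The right side has expectation $\epsilon b^2$, while $E\tau^2\leqslant(b+\sqrt N)^2\sim b^2$. Apply Lemma 2 and (6).

In the second case $E\tau^2\leqslant a^2$, and $Na^2\sim\Lambda$ by (5). Apply Lemmas 2 and 3. ∎

## 5. Algorithms for unknown variance

We now withhold $\sigma$, as generalized cross-validation does, and assume that

$$\max_iw_i\leqslant\epsilon\sum_iw_i.\tag{15}$$

For $X$, with singular values decaying like a power of $i$, this allows $\epsilon$ of order $1/n$.

Some such condition is needed. By Lemma 1 with $\sigma\to0$, an estimator with a finite factor must return $\theta$ when every data set equals $\theta$. For $N\geqslant2$, take $\theta=0$ and put errors in component $i$ alone, equal to $-(N-1)^{1/2}$ with probability $1/N$ and to $(N-1)^{-1/2}$ otherwise. The event that all errors take the second value contributes at least $w_i/(eN)$ to the risk. Hence $C\geqslant\max w_i/(e\epsilon\sum w_i)$.

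For the rest of this section we scale the weights so that

$$\sum_iw_i=1/\epsilon,\qquad w_i\leqslant1,\qquad\epsilon R^+=\sigma^2/N .$$

### Few data sets

We cannot simply reserve a data set for validation, because that would replace $\epsilon^{-1/N}$ by $\epsilon^{-1/(N-1)}$. The last data set will instead be used both to choose the threshold and to form the estimate.

Let $h_i$ be the point nearest zero in the convex hull of $z_{1i},\ldots,z_{N-1,i}$. Define $\tilde h_i$ in the same way from all $N$ values, so that $|\tilde h_i|\leqslant\min(|h_i|,|z_{Ni}|)$. Put

$$g_i(\lambda)=w_i\,(1-\lambda/|h_i|)_+^2,\qquad c_k=2^kb^2.$$

Terms containing $g_i$ are taken to be zero when $h_i=0$. The algorithm has four steps.

*Start.* Set $k=0$.

*Loop.* Find the least $\lambda_k\geqslant0$ with $\sum_ig_i(\lambda_k)\leqslant c_k$, and compute

$$H_k=\sum_ig_i(\lambda_k)\,z_{Ni}/h_i .$$

*Branch.* If $\lambda_k>0$ and $H_k\geqslant c_k/L$, increase $k$ by one and repeat the loop.

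*Exit.* Otherwise set $\hat k=k$ and return $\hat\theta=T^{\hat k}$, where $T^k_i=\eta_{\lambda_k}(\tilde h_i)$.

We regard $\lambda_k$ and $T^k$ as defined for every $k$. Since $\lambda_k=0$ once $c_k\geqslant1/\epsilon$, we have $\hat k\leqslant\lceil2L\rceil$.

**LEMMA 4.** *Under (15), for $2\leqslant N\leqslant L^{3/4}$, this estimate has factor $(1+o(1))Nb^2$.*

**PROOF.** The rule commutes with changes of scale, so take $\sigma=1$. Put

$$\Omega=N(R^\square+\epsilon R^+)\geqslant1+\sum_i\frac{w_i\theta_i^2}{1+\theta_i^2}.$$

We must bound the risk by $(1+o(1))b^2\Omega$. Let $\mathcal B=\{i:|\theta_i|>L\}$ and $W=\sum_{\mathcal B}w_i$, so that

$$1+W\leqslant(1+L^{-2})\,\Omega.\tag{16}$$

Write $M_i=\max_j|u_{ji}|$ and

$$\Theta^2=\sum_{i\in\mathcal B}w_iM_i^2+\sum_{i\notin\mathcal B}w_i\theta_i^2 .$$

Since $EM_i^2\leqslant N$, we have $E\Theta^2=O(L^2\Omega)$.

Set $\xi_k=\lambda_kc_k^{-1/2}\sum_ig_i(\lambda_k)u_{Ni}/h_i$. The components of $u_N$ are uncorrelated, $g_i\leqslant1$, and $|h_i|>\lambda_k$ wherever $g_i(\lambda_k)>0$. Conditioning on the first $N-1$ data sets therefore gives $E\xi_k^2\leqslant1$. Thus $\Xi=\max_{k\leqslant\lceil2L\rceil}|\xi_k|$ satisfies $E\Xi^2=O(L)$. Whenever $\lambda_k>0$,

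$$\sum_ig_i(\lambda_k)=c_k,\qquad\Big|H_k-\sum_ig_i(\lambda_k)\frac{\theta_i}{h_i}\Big|\leqslant\frac{\sqrt{c_k}\,\Xi}{\lambda_k}.\tag{17}$$

*The components in $\mathcal B$.* Write $\lambda=\lambda_{\hat k}$, $c=c_{\hat k}$ and $g_i=g_i(\lambda)$. If $\lambda>L\Xi$, the exit condition and (17) give

$$\frac1c\sum_ig_i\,\frac{h_i-\theta_i}{h_i}\geqslant1-\frac2L .$$

Let $m_i=\min_{j<N}|u_{ji}|$. If $h_i>0$, then $h_i-\theta_i=\min_{j<N}u_{ji}\leqslant m_i$. The case $h_i<0$ is symmetric, so in both cases $(h_i-\theta_i)/h_i\leqslant m_i/|h_i|$. Jensen's inequality, (7) and $c\geqslant b^2$ now yield

$$\Big(1-\frac2L\Big)^{2N-2}\leqslant\frac1c\sum_ig_i\Big(\frac{m_i}{|h_i|}\Big)^{2N-2}\leqslant\Big(\frac b\lambda\Big)^{2N-2}Z,\qquad Z=\epsilon\sum_iw_im_i^{2N-2}.$$

Consequently, in all cases,

$$\lambda\leqslant L\Xi+(1-2/L)^{-1}\,b\,Z^{1/(2N-2)}.$$

Since $m_i^{2N-2}\leqslant\prod_{j<N}u_{ji}^2$, we have $EZ\leqslant1$, and hence $E\lambda^2\leqslant(1+o(1))b^2$. As $|\hat\theta_i-\theta_i|\leqslant\lambda+M_i$, the components in $\mathcal B$ contribute at most $(1+o(1))b^2W$ to the risk.

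*The other components.* Let $k_0$ be the least $k$ with $c_k\geqslant2LW$. It is not random, and $c_{k_0}\leqslant b^2+4LW$.

Suppose that $k_0\leqslant k<\hat k$. Where $g_i(\lambda_k)>0$, the ratio $\theta_i/h_i$ is at most $1+M_i/\lambda_k$ and also at most $|\theta_i|/\lambda_k$. Use the first bound on $\mathcal B$ and the second elsewhere. Then (17), $g_i\leqslant w_i$ and the Cauchy–Schwarz inequality give

$$c_k/L\leqslant H_k\leqslant W+\sqrt{c_k}\,(\Theta+\Xi)/\lambda_k ,$$

so $\lambda_k\sqrt{c_k}\leqslant2L(\Theta+\Xi)$. Furthermore,

$$|T_i^{k+1}-T_i^k|=\big(\min(|\tilde h_i|,\lambda_k)-\lambda_{k+1}\big)_+\leqslant\lambda_k(1-\lambda_{k+1}/|h_i|)_+ .$$

It follows that

$$\|T^{k+1}-T^k\|_w\leqslant\lambda_k\sqrt{c_{k+1}}\leqslant3L(\Theta+\Xi).\tag{18}$$

If $\hat k>k_0$, sum (18) over at most $\lceil2L\rceil$ steps. If $\hat k\leqslant k_0$, use $|\hat\theta_i|\leqslant|T_i^{k_0}|$ instead. Since $w_i(T_i^{k_0})^2\leqslant g_i(\lambda_{k_0})z_{Ni}^2$, we find in either case that

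$$\Big[\sum_{i\notin\mathcal B}w_i(\hat\theta_i-\theta_i)^2\Big]^{1/2}\leqslant\Big[\sum_ig_i(\lambda_{k_0})u_{Ni}^2\Big]^{1/2}+O(L^2)(\Theta+\Xi).$$

By independence, the sum on the right has expectation at most $c_{k_0}$. These components therefore contribute at most

$$\big(b+O(L^3\sqrt\Omega)\big)^2=b^2+o(b^2\Omega).$$

Add the two contributions and use (16). ∎

### Many data sets

Here we can afford to reserve data, and we use them to select a point on the curve of estimates obtained by varying the assumed noise level. The construction combines median comparisons, as in Lugosi and Mendelson [11], with successively finer local nets, as in Neykov [12]. We need its leading constant to be close to one.

**LEMMA 5.** *Let $\Gamma$ be a compact curve in Euclidean space along which each coordinate is monotone. Let $y_1,y_2,y_3$ be independent, with mean $\theta$ and covariance at most $\nu^2I$. For each $K\geqslant10$ there is an estimate, not involving $\nu$, with*

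$$\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\leqslant(1+27/K)\,\Delta+C_K\nu,$$

*where $\Delta=\operatorname{dist}(\theta,\Gamma)$ and $C_K$ depends only on $K$.*

**PROOF.** Increments along $\Gamma$ have non-negative inner products. Hence a ball of radius $R$ contains at most $1+4R^2/r^2$ points of any $r$-separated subset of $\Gamma$.

For points $p\neq q$, let $T(p,q)$ be the median of the three numbers

$$\frac{\|p-y_l\|^2-\|q-y_l\|^2}{2\|p-q\|},\qquad l=1,2,3.$$

Let $T_0(p,q)$ be the same expression with $\theta$ in place of $y_l$, and set both to zero when $p=q$. Each of the three numbers differs from $T_0$ by a component of $y_l-\theta$ along a unit vector. Thus

$$\Pr(|T-T_0|>\zeta)\leqslant3(\nu/\zeta)^4.\tag{19}$$

The *winner* of a finite set is a point $p$ minimizing $\max_qT(p,q)$ over that set. Suppose $|T-T_0|\leqslant\zeta$ on the set, and let $q_0$ be its point nearest $\theta$. Then $\max_qT(q_0,q)\leqslant\zeta$, so the winner satisfies $T_0(p,q_0)\leqslant2\zeta$. By the triangle inequality,

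$$\|p-\theta\|\leqslant\|q_0-\theta\|+4\zeta.\tag{20}$$

Put $r_k=2^{-k}(1+\operatorname{diam}\Gamma)$. Choose nested $r_k$-separated sets $\Gamma_k$ which cover $\Gamma$ to within $r_k$. They may be chosen greedily from rational parameter values, which makes the construction measurable. The set $\Gamma_0$ is a single point $p_0$. Let $p_k$ be the winner of

$$F_k=\{p\in\Gamma_k:\|p-p_{k-1}\|\leqslant Kr_k\},$$

and let $\hat\theta=\lim p_k$. Then $\|\hat\theta-p_k\|\leqslant Kr_k$.

Let $\gamma$ be a point of $\Gamma$ nearest $\theta$. Call level $k\geqslant1$ *good* if $|T-T_0|\leqslant r_k/4$ for all pairs in $\Gamma_k$ within $5K^2r_k$ of $\gamma$. Let $R$ be the largest $r_k$ at a level which is not good, or zero if there is none. By (19) and the packing bound,

$$ER^2\leqslant\sum_kr_k^2\min\{1,O_K(\nu^4/r_k^4)\}=O_K(\nu^2).$$

Write $e_k=\|p_k-\theta\|-\Delta$, so that $e_0\leqslant r_0$. We claim that

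$$e_k\leqslant2r_k+24\Delta/K\tag{21}$$

as long as the levels are good and $r_k\geqslant\Delta/K^2$.

If (21) holds at level $k-1$, then $F_k$ lies within $2\Delta+e_{k-1}+Kr_k\leqslant5K^2r_k$ of $\gamma$, so (20) applies. While $r_k\geqslant4\Delta/K$, the stronger bound $e_k\leqslant2r_k$ persists. Indeed, $2\Delta+4r_k+r_k\leqslant Kr_k$, so $F_k$ contains a point within $r_k$ of $\gamma$. At later levels we use $p_{k-1}\in F_k$, which gives $e_k\leqslant e_{k-1}+r_k$. The radius preceding these later levels is below $8\Delta/K$, so summation gives $e_k\leqslant24\Delta/K$. This proves (21).

Take the last $k$ with $r_k>\max(R,\Delta/K^2)$. Use $k=0$ if there is none, and pass to the limit if the maximum is zero. Then (21) gives

$$\|\hat\theta-\theta\|\leqslant(1+27/K)\Delta+3KR,$$

and the lemma follows. ∎

**THEOREM 3.** *Under (15), there is an estimator which does not involve $\sigma$ and has factor $(1+o(1))\Lambda$ as $\epsilon\to0$. It may depend on the weights.*

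**PROOF.** By Lemma 4 we may suppose that $N>L^{3/4}$. Reserve three groups of $M=\lceil NL^{-1/2}\rceil$ data sets, leaving $N'=N-3M$. Then

$$N'\sim N,\qquad L/N'-L/N=o(\min(1,L/N)).$$

Apply (9) to the $N'$ remaining data sets, using the second formula in (14) with $N'$ in place of $N$ and a parameter $\lambda\geqslant0$ in place of $\sigma$. The resulting estimates form a compact curve with monotone coordinates. By Lemmas 2 and 3 and (5), the point $\lambda=\sigma$ has risk at most $(1+o(1))\Lambda(R^\square+\epsilon R^+)$.

Multiply coordinate $i$ by $\sqrt{w_i}$. Conditionally on the curve, apply Lemma 5 to the three group means, with

$$\nu^2=\sigma^2/M\leqslant L^{1/2}\epsilon R^+=o(\Lambda\,\epsilon R^+).$$

The resulting factor is $(1+27/K+o(1))^2\Lambda$. Let $K\to\infty$ sufficiently slowly. ∎

## 6. Averaging and loss of information

**THEOREM 4.** *Suppose that $\hat\theta=g(\bar z)$ or $\hat\theta=N^{-1}\sum_jg(z_j)$, where $g$ is any measurable function, possibly depending on $A$, $N$, $\epsilon$ and $\sigma$. Then any factor satisfies $C\geqslant1/\epsilon$.*

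**PROOF.** Take $\sigma=1$ and $C<\infty$. Lemma 1, applied with no error at all, shows that $\|g(\theta)-\theta\|_w$ is bounded by some $K$ for all $\theta$. In either case, therefore, $\|\hat\theta-\bar z\|_w\leqslant K$ whenever the data lie in the range of $A$.

Let $\theta=0$. Let the error equal each of the $2n$ signed coordinate vectors of length $R$ with probability $1/(2R^2)$, and vanish otherwise. The samples with exactly one non-zero error contribute at least

$$\frac N{R^2}\Big(1-\frac n{R^2}\Big)^{N-1}\sum_i\Big(\frac{R\sqrt{w_i}}N-K\Big)_+^2$$

to the risk. This tends to $R^+$ as $R\to\infty$, while $R^\square=0$. ∎

By Theorem 2, adding the sample covariance to $\bar z$ removes this defect when $\sigma$ is known. The next example shows that it is not enough when $\sigma$ is unknown.

**THEOREM 5.** *Let the loss be $Y$, let $\epsilon=1/n$, and let $\sigma$ be unknown. For all sufficiently large $n$ there is an $N_0(n)$ such that, if $N\geqslant N_0(n)$, any factor of a function of the sample mean and the full sample covariance matrix is at least $n^{1/6}/2400$.*

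**PROOF.** Write $\mu=N\theta$ and $\hat\mu=N\hat\theta$. If the components are independent with variances at most $s^2/N$, then (3) and Lemma 1 imply

$$E\|\hat\mu-\mu\|^2\leqslant Cs^2\big(1+\#\{i:\mu_i\neq0\}\big).\tag{22}$$

Put $\delta=n^{-1/6}$, $\kappa=1/100$ and $q=\kappa\delta^4$. Choose $\rho>0>\rho'$ with

$$\rho+\rho'=1-\delta,\qquad\rho^2+\rho'^2=1 .$$

Then $\rho\leqslant1$ and $|\rho'|\leqslant\delta$. Let $z_{ji}=\zeta_{ji}+\delta^{3/2}N^{-1/2}G_{ji}$, with independent standard Gaussian variables $G_{ji}$. Each component is of one of three kinds. Given the kinds, the $\zeta_{ji}$ are independent, with the following laws.

(1) *Background:* a jump $\pm\rho$ with probability $\delta^3/N$ each, a jump $\pm\rho'$ with probability $\delta/N$ each, and zero otherwise.

(2) *Signal:* the constant $-\delta/N$.

(3) *Decoy:* the constant $-\delta/N$, plus a unit jump with probability $\delta/N$.

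In model 0, each component is independently a decoy with probability $q$, and background otherwise. Here $\mu=0$ and we may take $s^2=2\delta$. In model 1, signals replace decoys. Here $\mu_i=-\delta$ on the signals and we may take $s^2=5\delta^3$.

The *pattern* of component $i$ is the pair $(S_i,V_i)$, where $S_i=\sum_j\zeta_{ji}$ and $V_i$ is the sum of the squares of its jumps. Fix $n$ and let $N\to\infty$. The jump counts converge in total variation to independent Poisson variables. The laws of a pattern therefore converge to

$$P_0=(1-q)B+q\sum_{l\geqslant0}e^{-\delta}\frac{\delta^l}{l!}\,[l-\delta,\,l],\qquad P_1=(1-q)B+q\,[-\delta,\,0],$$

where $B$ is the background limit and brackets denote point masses.

Two background jumps $\rho,\rho'$ give the same pattern as a decoy with one jump. Hence $P_1$ gives $(1-\delta,1)$ mass at least $\delta^4/2$. Treating $l=0$, $l=1$ and $l\geqslant2$ in turn, we obtain

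$$\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\leqslant q\delta^2+\frac{2q^2\delta^2}{\delta^4}+q\delta^2\leqslant\frac{4\kappa}n .$$

Squared Hellinger distance is subadditive over products. Thus $P_0^n$ and $P_1^n$ are within $2\sqrt\kappa=1/5$ in total variation.

We next show that, in the limit, the mean and covariance reveal nothing beyond the patterns. Condition on the kinds and the jumps. The jump counts are tight, and with probability tending to one no data set contains two jumps. The sample mean is then Gaussian, its law depends only on the $S_i$, and it is independent of the sample covariance.

Let $\Pi$ be the projection of $\mathbb R^N$ orthogonal to the constants, and let $J$ be the $N\times n$ matrix of jumps. The sample covariance is proportional to the Gram matrix of

$$\Pi J+\delta^{3/2}N^{-1/2}\,\Pi G.\tag{23}$$

If $d$ is the vector of column sums of $J$, the polar decomposition gives

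$$\Pi J=\Psi\,\big(\operatorname{diag}(V_i)-dd^*/N\big)^{1/2},$$

where $\Psi$ has orthonormal columns in the range of $\Pi$. We have $d_i=0$ whenever $V_i=0$, and the matrix square root is smooth on the remaining block. Hence, for fixed jump counts,

$$\Pi J=\Psi\operatorname{diag}(\sqrt{V_i})+O(1/N).$$

Omitting the remainder changes the law of (23) by $O(N^{-1/2})$ in total variation. After this omission, rotational invariance shows that the law of the Gram matrix depends only on the $V_i$ and $N$.

For large $N$, the two models can therefore be coupled so that their sample means and covariances agree with probability at least $3/4$. For large $n$, model 1 has at least $nq/2$ signals with probability at least $3/4$. When both events occur, the two estimates coincide, and the sum of their losses is at least

$$\tfrac12\|\mu\|^2\geqslant\tfrac14\delta^2nq=\tfrac14\kappa .$$

Averaging (22) in each model gives

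$$\kappa/8\leqslant C\,[\,2\delta+5\delta^3(1+nq)\,]\leqslant3C\delta ,$$

as required. ∎

## 7. Conclusion

For the predictive error with $\epsilon=1/n$, as $n\to\infty$ with $N$ sufficiently large in terms of $n$, the least factors are as follows.

| Estimate formed from | $\sigma$ known | $\sigma$ unknown |
|---|---|---|
| the mean, or an average of separate inversions | $n$ | $n$ |
| the mean and sample covariance | $\sim2\log n$ | $\geqslant n^{1/6}/2400$ |
| the raw data | $\sim2\log n$ | $\sim2\log n$ |

We do not claim that the exponent $1/6$ is sharp. All entries are worst cases over the laws allowed by (2), and a particular law may be more favourable.

O'Brien and Holt were thus right to ask for the raw data. When $\sigma$ is unknown, the usual summary can turn a logarithmic factor into a power of $n$. The benefit is lost, however, if the data sets are inverted separately and then averaged, for the factor is then no better than that of the unregularized estimate. The data sets should be compared with one another before the filter is chosen.
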